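# Composition Laws for Robust Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust local differential privacy (RLDP) protects the sensitive part $S$ of a record $X=(S,U)$ under every distribution in a Rényi ball, of order $\alpha$ and radius $B$, around an estimate $\hat P$. We ask how much privacy remains when the same record is released $k$ times. For $\alpha\le2$, small $B$, and budgets whose sum is at most a small multiple of $\sqrt B$, we find the optimal composition law in closed form. It is strictly superadditive, and it is attained whenever the most likely secret has an empty cell in $\hat P$. For $\alpha\ge1$ and all radii and budgets, we determine exactly when the composed privacy parameter is infinite, in the worst case over estimates with a given marginal on $S$. Finally, for $\alpha\le2$, small $B$ and every estimate, we show that the largest safe budget per release has order $B^{1/2}(B+\hat P_{\min})^{1/2-1/k}$. Here $\hat P_{\min}$ is the smallest estimated conditional probability, and $\alpha$, $k\ge2$, the total budget and the marginal on $S$ are fixed.

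**Keywords:** local differential privacy; composition; Rényi divergence; Pufferfish privacy

## 1. Introduction

A user holds a record $X=(S,U)$, of which only $S$ is sensitive, and sends a randomized version $Y$ to an untrusted aggregator. In the RLDP framework of Lopuhaä-Zwakenberg and Goseling [1], the mechanism must satisfy

$$\mathbb P_{X\sim P}(Y=y\mid S=s)\le e^{\epsilon}\,\mathbb P_{X\sim P}(Y=y\mid S=s') \tag{1}$$

for all $P$ in a Rényi ball $\mathcal F$ around a public estimate $\hat P$. The radius $B$ shrinks as more public data become available.

In practice, a record is often requested more than once. If $\mathcal F$ is the whole simplex, then (1) is an entrywise condition on the mechanism [1, Proposition 3], and privacy budgets add. If $\mathcal F$ is a single point, nothing need survive: for independent fair bits $S$ and $U$, the releases $U$ and $S\oplus U$ each have $\epsilon=0$, but together they reveal $S$.

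RLDP is designed to lie between these cases. Its radius was introduced to guard against estimation error, and we ask how much protection against repetition it also provides. The answer depends on a number $\eta$, the mass that $\mathcal F$ allows on an unobserved value of $U$, given the most likely secret. For small $B$, one has $\eta\approx B/\max_s\hat P_s$. Our contributions are the following:

1. For $\alpha\le2$ and $\sum_i(e^{2\epsilon_i}-1)+3\eta\le\sqrt{\eta/2}$, we prove that adaptive releases with budgets $\epsilon_1,\dots,\epsilon_k$ together satisfy RLDP with parameter
$$E_\eta(\vec\epsilon)=\log\Big(1-\eta+\eta\prod_{i=1}^k\Big(1+\frac{e^{2\epsilon_i}-1}{\eta}\Big)\Big)-\sum_{i=1}^k\epsilon_i. \tag{2}$$
This value is attained if the most likely secret has an empty cell. We also show that the bound fails for $\alpha>8$.
2. For $\alpha\ge1$, we characterize the budgets for which the composed parameter is infinite in the worst case over estimates with a given $S$-marginal. In particular, a budget $\epsilon$ has a finite guarantee for every number of releases if and only if $1-e^{-2\epsilon}\le\eta$.
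3. For $\alpha\le2$, small $B$ and every $\hat P$, we determine up to constants the largest budget per release that keeps a fixed number of releases within a fixed total. For three or more releases, this budget forces the utility to zero as $B\to0$ and the alphabet of $U$ grows.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 derives the constraints that RLDP places on a single output. Sections 5–7 present the three results, and Section 8 lists what remains open. The longer proofs are in Appendix A.

## 2. Related Work

### 2.1. Robust Local Differential Privacy

We use the model of [1], where it is shown that the conditional projections of a Rényi ball are Rényi balls. For $\alpha=2$, the joint projection on two secrets is described in [2, Theorem 3]. Our Lemma 1 is its routine extension to other orders by Sibson's identity [3].

The composition result in [1], its Theorem 5, combines an LDP report of $S$ with an LDP report of $U$. It does not cover two RLDP mechanisms. The factor $e^{2\epsilon}$ in (2) comes from the observation behind secret randomized response [1, Section 6]: two probabilities for the same secret are compared only by way of another secret.

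### 2.2. Composition in the Pufferfish Framework

RLDP is an instance of Pufferfish privacy, which does not compose in general [4]; see [5] for an example in the local setting. Positive results concern particular mechanisms [6] or contain a mechanism-dependent correction [7]. The lack of a sequential composition theorem for arbitrary Pufferfish mechanisms is pointed out in [8].

The closest work is that of Bai et al. [9]. They give necessary conditions and sufficient conditions, of differential privacy type, for *linear* composition. They also exhibit *privacy collapse* for sets of priors that keep certain events away from probability $0$ and $1$ [9, Example 4.3]. The construction in our Theorem 2 uses the same idea, and our contribution there is the exact threshold with its converse. We add no conditions on the mechanisms, and instead compute the nonlinear law that the set of priors itself enforces. To our knowledge, no such law was known for a divergence ball.

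### 2.3. Miscellaneous

Our problem is the RLDP analogue of the optimal composition problem for differential privacy, solved in [10]. The map $\epsilon\mapsto\log(1+\eta(e^\epsilon-1))$ and its inverse both occur in (2). This map is familiar from amplification by subsampling [11] and from [1, Lemma 3].

## 3. Model and Preliminaries

Let $\mathcal X=\mathcal S\times\mathcal U$, where both sets are finite with at least two elements. Fix a distribution $\hat P$ with all $\hat P_s>0$, and fix $\alpha,B\in(0,\infty)$. The uncertainty set is

$$\mathcal F=\{P:D_\alpha(\hat P\|P)\le B\},\qquad D_\alpha(\hat P\|P)=\frac1{\alpha-1}\log\sum_{x:\hat P_x>0}\hat P_x^\alpha P_x^{1-\alpha},$$

where $D_1$ is the Kullback–Leibler divergence. We use the following standard facts [12]. The divergence $D_\alpha$ is nondecreasing in $\alpha$ and satisfies the data processing inequality. Moreover,

$$D_2=\log(1+\chi^2),\qquad \sum_u(\sqrt{\mu_u}-\sqrt{R_u})^2\le D_{1/2}(\mu\|R),\qquad D_\alpha(\mu\|R)=\tfrac{\alpha}{1-\alpha}D_{1-\alpha}(R\|\mu)\ \ (\alpha<1). \tag{3}$$

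We write $R(f)=\sum_uR_uf_u$ and $f^\pm=\max(\pm f,0)$. The indicator of a set $A$ is $1_A$, and $1_u=1_{\{u\}}$.

**Definition 1** ([1]). *A mechanism $(Q_{y|x})$ satisfies $(\epsilon,\mathcal F)$-RLDP if (1) holds for all $y,s,s'$ and all $P\in\mathcal F$ with $P_s,P_{s'}>0$.*

**Definition 2.** *Let $\vec\epsilon\in(0,\infty)^k$. A release with budgets $\vec\epsilon$ is a sequence $(Y_1,\dots,Y_k)$ computed from one record $X$. Each $Y_i$ is produced with fresh randomness by an $(\epsilon_i,\mathcal F)$-RLDP mechanism, which may be chosen based on $Y_1,\dots,Y_{i-1}$.*

*Let $\mathcal E_{\hat P}(\vec\epsilon)$ be the least $\epsilon$ for which every such release is $(\epsilon,\mathcal F)$-RLDP, or $\infty$ if there is none. Let $\mathcal E(\vec\epsilon)$ be its supremum over all finite $\mathcal U$ and all $\hat P$ with the given $S$-marginal.*

**Problem 1.** *Determine $\mathcal E_{\hat P}(\vec\epsilon)$ and $\mathcal E(\vec\epsilon)$.*

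**Example 1.** The PolyOpt mechanism in [1, Example 3] has $\epsilon=\log2$. Run it twice on the same record. Under $\hat P$ itself, the output $(y_1,y_2)$ has probability $0.0874$ given $s_1$ and $0.0107$ given $s_2$. The ratio exceeds $8$, whereas adding the budgets would allow only $4$.

Put $\gamma=1-1/\alpha$ and $\phi(t)=(e^{\gamma t}-1)/\gamma$, with $\phi(t)=t$ if $\alpha=1$. The projected radius $B_s$ of [1, Theorem 1] is the solution of

$$\hat P_s\,\phi(B_s)=\phi(B).$$

If there is no solution, which requires $\alpha<1$, we put $B_s=\infty$. Let $s_*$ be a most likely secret, and define

$$B_*=B_{s_*}=\min_sB_s,\qquad \eta=1-e^{-B_*}.$$

We assume throughout that $B_*<\infty$. For a distribution $\mu$ on $\mathcal U$, the *contamination* $(1-\eta)\mu+\eta1_u$ dominates $e^{-B_*}\mu$, so

$$D_\alpha\big(\mu\,\|\,(1-\eta)\mu+\eta1_u\big)\le B_*. \tag{4}$$

For $\rho\in[0,1]$, let $[q_-(\rho),q_+(\rho)]$ be the set of $q$ with $D_\alpha((\rho,1-\rho)\|(q,1-q))\le B_*$. These endpoints correspond to $\rho\xi_\pm(\rho)$ in [1]. They are continuous in $\rho$, because the binary divergence is continuous for $0<q<1$ and strictly monotone in $q$ on either side of $\rho$. One has $q_+(0)=\eta$ and $q_-(1)=1-\eta$.

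Let $\emptyset\ne A\subsetneq\mathcal U$ have $\mu(A)=\rho$. As $R$ runs over the ball $D_\alpha(\mu\|R)\le B_*$, the value $R(A)$ runs over exactly $[q_-(\rho),q_+(\rho)]$. One inclusion is data processing. The other follows by changing the mass of $A$ while keeping the conditional distributions on $A$ and $A^c$.

## 4. Rows of RLDP Mechanisms

### 4.1. Admissible Pairs

Fix $s\ne s'$, and write $\mu=\hat P_{\mathcal U|s}$ and $\mu'=\hat P_{\mathcal U|s'}$. We call a pair $(R,R')$ of distributions on $\mathcal U$ *admissible* if

$$\hat P_s\,\phi(D_\alpha(\mu\|R))+\hat P_{s'}\,\phi(D_\alpha(\mu'\|R'))\le\phi(B). \tag{5}$$

A vector $F\in\mathbb R_{\ge0}^{\mathcal X}$ is an *$\epsilon$-row* if $R(F_{s,\cdot})\le e^\epsilon R'(F_{s',\cdot})$ for all $s\ne s'$ and all admissible pairs.

**Lemma 1.** *A mechanism is $(\epsilon,\mathcal F)$-RLDP if and only if $(Q_{y|x})_x$ is an $\epsilon$-row for every $y$. Furthermore, $\mathcal E_{\hat P}(\vec\epsilon)$ is the least $\epsilon$ such that every pointwise product $F_1\cdots F_k$ of $\epsilon_i$-rows $F_i$ is an $\epsilon$-row.*

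Our lower bounds use the vector $[f]_s$ that equals $f\ge0$ at the secret $s$ and equals $1$ at all other secrets. By (5),

$$[f]_s\text{ is an }\epsilon\text{-row}\iff e^{-\epsilon}\le R(f)\le e^\epsilon\ \text{ whenever }D_\alpha(\mu\|R)\le B_s. \tag{6}$$

### 4.2. Statistics of a Row

Let $F\ne0$ be an $\epsilon$-row, with parts $f=F_{s,\cdot}$ and $f'=F_{s',\cdot}$. If $\mu(f)=0$, comparison with the contaminations (4) would force $F$ to vanish at all other secrets, and then also at $s$. Hence $\mu(f)>0$, and likewise $\mu'(f')>0$. Define $h,h',w,d,c$ by

$$f=\mu(f)(1+h),\quad f'=\mu'(f')(1+h'),\quad w=e^{2\epsilon}-1,\quad 1+d=e^\epsilon\frac{\mu'(f')}{\mu(f)},\quad c=w-d.$$

Then $h,h'\ge-1$, $\mu(h)=\mu'(h')=0$ and $c,d\in[0,w]$. Since $(1+w)/(1+d)\le1+c$, every admissible pair satisfies

$$1+R(h)\le(1+d)(1+R'(h')),\qquad 1+R'(h')\le(1+c)(1+R(h)). \tag{7}$$

The next lemma shows how robustness limits the dependence of a row on $U$.

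**Lemma 2.** *The following hold:*

1. *The functions $h$ and $-h'$ take values in $[-c/\eta,\,d/\eta]$.*
2. *If $\alpha\le2$, then $v:=\mu(h^2)+\mu'(h'^2)\le w\min(c,d)/\eta$.*

A distribution $R$ in the ball need not be dominated by $\mu$. The following lemma controls its excess mass.

**Lemma 3.** *Let $\mu,R$ be distributions, and put $\nu=(R-\mu)^+$ and $R_0=R-\nu$. Suppose $\mu(h)=0$, and let*

$$p=\sup\{\tilde R(h):D_\alpha(\mu\|\tilde R)\le D_\alpha(\mu\|R)\}.$$

*Then $\nu(h^+)\le p$ and $R_0(h)+\nu(h^+)\le p$.*

### 4.3. Products of Rows

Take nonzero $\epsilon_i$-rows for $i=1,\dots,k$, and attach the index $i$ to the quantities of Section 4.2. For an admissible pair, put $N=R(\prod_i(1+h_i))$ and $N'=R'(\prod_i(1+h_i'))$. Then

$$\frac{R(\prod_if_i)}{R'(\prod_if_i')}=\frac N{N'}\prod_i\frac{e^{\epsilon_i}}{1+d_i}. \tag{8}$$

**Lemma 4.** *Let $\alpha\le2$ and $G=\sum_{i<j}\mu'(|h_i'h_j'|)$. There are $p_i,p_i'\ge0$ with $1+p_i\le(1+d_i)(1-p_i')$ such that*

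$$N'\ge1-\sum_ip_i'-G,\qquad N+G\le1+\sum_ip_i+\sum_{J\subset\{1,\dots,k\},\,|J|\ge2}T_J.$$

*Here, with $\delta_i=1-p_i/w_i\in[0,1]$ and $V_i=(1-\delta_i/2)\,w_i^2/\eta$,*

$$T_J=\min_{i,j\in J,\ i\ne j}\sqrt{V_iV_j}\prod_{l\in J\setminus\{i,j\}}\|h_l\|_\infty.$$

The number $\delta_i$ measures how far row $i$ is from being extremal. A non-extremal row can make the denominator $N'$ smaller, but it loses in the numerator through $V_i$. The proof of our main theorem shows that this loss is the larger effect.

## 5. An Exact Composition Law

We begin with a lower bound, which holds for all orders and budgets. Let $E_q$ denote (2) with $q$ in place of $\eta$.

**Proposition 1.** *For every $u\in\mathcal U$, one has $\mathcal E_{\hat P}(\vec\epsilon)\ge E_q(\vec\epsilon)$, where $q=q_+(\hat P_{u|s_*})$.*

**Proof.** Let $f_i=e^{-\epsilon_i}(1+(w_i/q)1_u)$. On the ball of radius $B_*$ around $\hat P_{\mathcal U|s_*}$, we have $0\le R_u\le q$. By (6), $[f_i]_{s_*}$ is therefore an $\epsilon_i$-row. For $R_u=q$, we get $\log R(\prod_if_i)=E_q(\vec\epsilon)$. $\square$

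**Theorem 1.** *Let $0<\alpha\le2$, and suppose that $W=\sum_i(e^{2\epsilon_i}-1)$ satisfies*

$$W+3\eta\le\sqrt{\eta/2}. \tag{9}$$

*Then $\mathcal E_{\hat P}(\vec\epsilon)\le E_\eta(\vec\epsilon)$ for every $\hat P$, with equality if $\hat P_{s_*,u}=0$ for some $u$. In particular, $\mathcal E(\vec\epsilon)=E_\eta(\vec\epsilon)$.*

The proof is in Appendix A.5. The order $\alpha$ enters the law only through $\eta$, and adaptivity does not help in the worst case. Since $q_+(\rho)\to\eta$ as $\rho\to0$, restricting to estimates of full support does not lower $\mathcal E$.

For two releases, the law reads

$$E_\eta(\epsilon_1,\epsilon_2)=\epsilon_1+\epsilon_2+\log\Big(1+\frac{1-\eta}{\eta}(1-e^{-2\epsilon_1})(1-e^{-2\epsilon_2})\Big).$$

For $k\ge2$, the function $E_\eta$ is strictly decreasing in $\eta$ and equals $\sum_i\epsilon_i$ at $\eta=1$. The law is thus strictly superadditive.

**Example 2.** The smaller experiments in [1] have $B\approx5\cdot10^{-4}$, so $\eta=10^{-3}$ is a realistic order of magnitude. Take this $\eta$, any $\alpha\le2$, and all $\epsilon_i=10^{-3}$. Condition (9) holds for the values of $k$ below, and Theorem 1 gives:

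| $k$ | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Sum of the budgets | 0.001 | 0.002 | 0.004 | 0.006 | 0.008 |
| Optimal guarantee $\mathcal E$ | 0.001 | 0.006 | 0.073 | 0.543 | 2.02 |

Some restriction on the order is necessary.

**Proposition 2.** *For $\alpha>8$ and all sufficiently small $B$, there is an $\epsilon$ such that $(\epsilon,\epsilon)$ satisfies (9) and $\mathcal E(\epsilon,\epsilon)>E_\eta(\epsilon,\epsilon)$.*

**Proof.** Take $\mu=\hat P_{\mathcal U|s_*}=(\frac12,\frac12)$. The ball of radius $B_*$ consists of the distributions $(\frac{1+x}2,\frac{1-x}2)$ with $|x|\le t$, where $t^2\sim2\eta/\alpha$ as $B\to0$. Let

$$f=(\tfrac54,\tfrac34)\big/\sqrt{1-t^2/16},\qquad \epsilon=\operatorname{artanh}(t/4).$$

By (6), $[f]_{s_*}$ is an $\epsilon$-row, so $\mathcal E(\epsilon,\epsilon)\ge\log\mu(f^2)\ge\log\frac{17}{16}$. On the other hand, $w^2/\eta\to1/(2\alpha)$. Hence (9) holds for small $B$, and $E_\eta(\epsilon,\epsilon)\to\log(1+\frac1{2\alpha})<\log\frac{17}{16}$. $\square$

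## 6. The Threshold for Collapse

For larger budgets, a combination of outputs can rule out a secret entirely. Let $z(\epsilon)$ be the largest $z\in[0,1)$ with

$$q_+(1-z)\le e^{2\epsilon}q_-(1-z), \tag{10}$$

and let $z(\epsilon)=0$ if there is none. The maximum exists by continuity, since (10) fails at $z=1$. Intuitively, $z(\epsilon)$ is the largest fraction of the users with a given secret that one output can exclude.

**Theorem 2.** *Let $\alpha\ge1$. For all $B>0$ and all budgets,*

$$\mathcal E(\vec\epsilon)=\infty\iff\sum_{i=1}^kz(\epsilon_i)\ge1.$$

*In that case, for some $\hat P$, a non-adaptive release has an output that is impossible under $s_*$ and has positive probability under every other secret. Moreover, $z(\epsilon)>0$ if and only if $\epsilon>B_*/2$.*

Thus, budgets up to $B_*/2$ give a finite guarantee for any number of releases, and every larger budget eventually allows collapse. For the $\chi^2$ confidence sets used in [1], the number of releases has a closed form.

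**Corollary 1.** *Let $\alpha=2$ and $\epsilon>B_*/2$. Then $k$ releases with budget $\epsilon$ have $\mathcal E=\infty$ if and only if*

$$k\ge1+\frac{\sinh(B_*/2)}{\cosh\epsilon-\cosh(B_*/2)}.$$

**Proof.** The numbers $q_\pm(\rho)$ are the roots of $e^{B_*}q^2-(e^{B_*}-1+2\rho)q+\rho^2$. For $\rho>0$, the inequality $q_+\le e^{2\epsilon}q_-$ is therefore equivalent to

$$\cosh\epsilon\ge\frac{q_++q_-}{2\sqrt{q_+q_-}}=e^{-B_*/2}+\frac{\sinh(B_*/2)}\rho.$$

The right side decreases in $\rho$. Hence $kz(\epsilon)\ge1$ if and only if $k\ge2$ and this inequality holds at $\rho=1-1/k$. Rearranging gives the claim. $\square$

In particular, two releases can collapse exactly when $\cosh\epsilon\ge e^{B_*/2}$, that is, from $\epsilon\approx\sqrt\eta$ onward. Condition (9) allows $\epsilon$ up to about $\sqrt{\eta/32}$, so its order of magnitude cannot be improved in general.

**Example 3.** We continue Example 2 with $\alpha=2$. At $\epsilon=10^{-3}$, collapse first becomes possible at $k=1336$. At $\epsilon=0.032$, two releases suffice.

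## 7. Dividing a Budget

We now fix the estimate. Given $k\ge2$ and a total budget $\bar\epsilon>0$, the largest safe budget per release is

$$\epsilon_k^*=\sup\{\epsilon:\mathcal E_{\hat P}(\epsilon,\dots,\epsilon)\le\bar\epsilon\}.$$

Up to constants, it depends on the conditional distributions only through $\hat P_{\min}=\min_{s,u}\hat P_{u|s}$.

**Theorem 3.** *Fix $\alpha\le2$, $k\ge2$, $\bar\epsilon>0$ and the $S$-marginal of $\hat P$. There are $C,B_0>0$, depending only on these, such that for all $B\le B_0$, all $\mathcal U$ and all $\hat P$ with this marginal,*

$$\frac1C\le\frac{\epsilon_k^*}{B^{1/2}(B+\hat P_{\min})^{1/2-1/k}}\le C.$$

*If $k\ge3$ and $\hat P_{s_*,u}=0$ for some $u$, then $\epsilon_k^*\sim\frac12(e^{\bar\epsilon}-1)^{1/k}\,\eta^{1-1/k}$ as $B\to0$.*

On a fixed alphabet, a confidence set from $n$ public samples has $B=\Theta(1/n)$. The safe budget then has order $n^{-1/2}$ if all cells stay bounded away from zero, and order $n^{-1+1/k}$ if a cell is empty. It decreases with $n$, because a smaller ball admits mechanisms that depend more strongly on $U$.

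**Corollary 2.** *In the setting of Theorem 3, every $(\epsilon,\mathcal F)$-RLDP mechanism with $\epsilon\le\epsilon_k^*$ has*

$$I_{\hat P}(X;Y)\le C'\,(B+1/|\mathcal U|)^{1-2/k},$$

*where $C'$ depends only on $\alpha$, $k$, $\bar\epsilon$ and the $S$-marginal.*

**Proof.** We have $I(X;Y)=I(S;Y)+I(U;Y\mid S)$. The first term is at most $\epsilon$ by (1). The second is an average of terms $\mu((1+h)\log(1+h))\le\mu(h^2)$, each at most $w^2/\eta$ by Lemma 2. Now use Theorem 3, $\eta=\Theta(B)$ and $\hat P_{\min}\le1/|\mathcal U|$. $\square$

By comparison, randomized response on $S$ with parameter $\bar\epsilon/k$ can safely be used $k$ times, and its utility depends on neither $B$ nor $\mathcal U$. For $k\ge3$, small $B$ and large $\mathcal U$, accounting by RLDP parameters alone is therefore worse than using ordinary LDP.

## 8. Conclusions and Future Work

The radius of the uncertainty set determines how RLDP composes. We found the exact law for $\alpha\le2$ under (9), the exact collapse threshold for $\alpha\ge1$, and the order of the safe budget for every estimate when $\alpha\le2$ and $B$ is small. If a record may be released repeatedly, these results favor a joint analysis of the releases, or mechanisms such as secret randomized response that are private for all distributions.

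We have not determined the finite values of $\mathcal E$ when (9) fails. We also do not know for which $\alpha\in(2,8]$ Theorem 1 remains true. Finally, (1) is a worst case over outputs, and our extremal outputs may be rare. It would be interesting to find the corresponding law for an approximate version of RLDP.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

For a distribution $P$ and $t\in\mathcal S$, let $b_t=D_\alpha(\hat P_{\mathcal U|t}\|P_{\mathcal U|t})$, taking $P_{\mathcal U|t}=\hat P_{\mathcal U|t}$ if $P_t=0$. For $\alpha\ne1$, put $Z_t=\hat P_te^{\gamma b_t}$ and $Z=\sum_tZ_t$. Then $\sum_x\hat P_x^\alpha P_x^{1-\alpha}=\sum_tZ_t^\alpha P_t^{1-\alpha}$. If $Z\in\{0,\infty\}$, then $P\notin\mathcal F$. Otherwise,

$$D_\alpha(\hat P\|P)=\gamma^{-1}\log Z+D_\alpha\big((Z_t/Z)_t\,\|\,(P_t)_t\big),\qquad \phi(\gamma^{-1}\log Z)=\sum_t\hat P_t\phi(b_t).$$

For $\alpha=1$, the chain rule gives the same decomposition, with first term $\sum_t\hat P_tb_t$ and $Z_t=\hat P_t$. Hence every $P\in\mathcal F$ yields admissible pairs.

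Conversely, an admissible pair with finite divergences comes from some $P\in\mathcal F$: keep the other conditionals of $\hat P$ and take $P_t=Z_t/Z>0$. An admissible pair with an infinite divergence, possible only for $\alpha<1$, is a limit of such pairs, obtained by mixing with $(\mu,\mu')$. This proves the first claim.

For a fixed sequence of outputs, the row of a release is a product of $\epsilon_i$-rows. Conversely, let $F_i$ be an $\epsilon_i$-row. For small $\kappa>0$, the vector $1-\kappa F_i$ has entries in $[e^{-\epsilon_i},1]$, so it is also an $\epsilon_i$-row. Thus $\kappa F_i$ and $1-\kappa F_i$ form an $(\epsilon_i,\mathcal F)$-RLDP mechanism. Up to scaling, every product therefore occurs in a non-adaptive release. $\square$

### A.2. Proof of Lemma 2

In (7), take $R'=\mu'$ and let $R$ be the contamination of $\mu$ at $u$. This gives $\eta h_u\le d$ and $\eta h_u\ge-c/(1+c)\ge-c$. The conditions (7) are symmetric under exchanging $(h,d)$ and $(h',c)$, which gives the bounds on $h'$.

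For the second part, assume $v>0$ and let $t>0$ solve $t^2v+tc=\eta$. By the first part, $1+th$ and $1-th'$ are at least $1-tc/\eta=t^2v/\eta$, which lies in $(0,1]$. Define

$$R=(1+th)\mu,\qquad R'=(1-th')\mu',\qquad x=\eta\mu(h^2)/v,\qquad x'=\eta\mu'(h'^2)/v.$$

Then $R,R'$ are distributions, $x+x'=\eta$, and

$$\chi^2(\mu\|R)=t^2\mu\Big(\frac{h^2}{1+th}\Big)\le x,\qquad \chi^2(R\|\mu)=t^2\mu(h^2)\le x.$$

The same holds for $R'$ and $x'$. Write $b=D_\alpha(\mu\|R)$ and $b'=D_\alpha(\mu'\|R')$. Since $\alpha\le2$, we have $b\le x$ and $b'\le x'$. We claim that $\phi(b)+\phi(b')\le\phi(B_*)$.

- If $\alpha\ge1$, then $\phi$ is convex with $\phi(0)=0$. Hence $\phi(x)+\phi(x')\le\phi(\eta)\le\phi(B_*)$.
- If $\alpha<1$, let $m=\min(1,1/|\gamma|)$. By (3), we also have $b\le x/|\gamma|$. Hence $\phi(b)\le b\le mx$, and likewise $\phi(b')\le mx'$. Finally, $\phi(B_*)=(1-(1-\eta)^{|\gamma|})/|\gamma|\ge m\eta$.

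As $\hat P_s,\hat P_{s'}\le\hat P_{s_*}$, the pair $(R,R')$ is admissible. Now (7) gives $1+t\mu(h^2)\le(1+d)(1-t\mu'(h'^2))$, so $tv\le d$. It follows that $\eta=t(tv+c)\le tw$, and so $v\le d/t\le dw/\eta$. By symmetry, $v\le cw/\eta$. $\square$

### A.3. Proof of Lemma 3

Let $A=\{u:h_u>0,\ R_u>\mu_u\}$. Since $\mu(h)=0$, we have $\mu(A^c)>0$. Consider the channel that fixes each point of $A$ and replaces every other point by a sample from $\mu(\cdot\mid A^c)$. It preserves $\mu$. By data processing, the image $\tilde R$ of $R$ satisfies

$$p\ge\tilde R(h)=\nu(h^+)+\frac{\nu(A)}{\mu(A^c)}\,\mu(h1_A)\ge\nu(h^+).$$

For the second inequality, let $m=\nu(\{h<0\})$, $R_1=R-\nu1_{\{h<0\}}$ and $\tilde R=R_1+m\mu$. Then $\tilde R$ is a distribution with $\tilde R(h)=R_0(h)+\nu(h^+)$. It remains to show that $D_\alpha(\mu\|\tilde R)\le D_\alpha(\mu\|R)$, and we may assume $m>0$.

Let $\psi(r)=\int_r^1t^{-\alpha}\,dt$. On the support of $\mu$, put $r=R/\mu$ and $r_1=R_1/\mu$. The divergence $D_\alpha(\mu\|R)$ is an increasing function of $\mu(\psi(r))$. Passing from $r$ to $r_1$ only lowers some values above $1$ to $1$, and $|\psi'|\le1$ on $[1,\infty)$. Hence

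$$\mu(\psi(r_1))\le\mu(\psi(r))+m.$$

Next, $\psi(r_1+m)\le\psi(r_1)-m(r_1+m)^{-\alpha}$. Since $\mu(r_1+m)\le1$, Jensen's inequality gives $\mu((r_1+m)^{-\alpha})\ge1$. Therefore $\mu(\psi(r_1+m))\le\mu(\psi(r))$, as required. $\square$

### A.4. Proof of Lemma 4

Apply Lemma 3 to $(\mu,R,h_i)$ to obtain $p_i$ and the decomposition $R=R_0+\nu$. Apply it to $(\mu',R',-h_i')$ to obtain $p_i'$ and $R'=R_0'+\nu'$. Clearly $p_i,p_i'\ge0$. Lowering either divergence preserves (5), so (7) gives $1+p_i\le(1+d_i)(1-p_i')$. In particular, $p_i\le d_i$.

For numbers $x_i\ge-1$, we have $\prod(1+x_i)=\prod(1-x_i^-)\prod(1+x_i^+)$. This product is at least $1-\sum x_i^-$. It is also at least

$$\Big(1-\sum_ix_i^-\Big)\Big(1+\sum_ix_i^+\Big)\ge1+\sum_ix_i-\sum_{i<j}|x_ix_j|.$$

Integrate the first bound against $\nu'$ and the second against $R_0'\le\mu'$. Lemma 3 then gives

$$N'\ge1+\sum_i\big[R_0'(h_i')-\nu'((h_i')^-)\big]-G\ge1-\sum_ip_i'-G.$$

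For the numerator, $N\le R_0(\prod(1+h_i))+\nu(\prod(1+h_i^+))$. Expand both products. The constant term is $1$, and the term linear in row $i$ is at most $p_i$ by Lemma 3. Since $R_0\le\mu$, a set $J$ with $|J|\ge2$ contributes to $N+G$ at most

$$\mu\Big(\prod_{l\in J}|h_l|\Big)+\nu\Big(\prod_{l\in J}h_l^+\Big)+1_{\{|J|=2\}}\,\mu'\Big(\prod_{l\in J}|h_l'|\Big).$$

Choose distinct $i,j\in J$, bound the other factors by their sup norms, and apply the Cauchy–Schwarz inequality to the three integrals together. It then suffices to show that $v_i+\nu((h_i^+)^2)\le V_i$. With $x=d_i/w_i$, Lemmas 2 and 3 give

$$v_i+\nu((h_i^+)^2)\le\frac{w_i\min(c_i,d_i)+d_ip_i}{\eta}=\frac{w_i^2}\eta\big[\min(x,1-x)+x(1-\delta_i)\big].$$

The bracket is largest at $x=\frac12$, where it equals $1-\delta_i/2$. $\square$

### A.5. Proof of Theorem 1

The lower bound is Proposition 1 with $q_+(0)=\eta$. For the upper bound, we may take all rows nonzero, and we use the notation of Lemma 4. Sums over $J$ run over sets with $|J|\ge2$. Define

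$$a_J=\eta\prod_{i\in J}\frac{w_i}\eta,\qquad \delta_J=\max_{i\in J}\delta_i,\qquad M=\sum_Ja_J,\qquad L=\sum_Ja_J\delta_J,$$

$$\Delta=\sum_iw_i\delta_i,\qquad \Delta'=\sum_iw_i\delta_i(W-w_i),\qquad \theta_i=\frac{1+d_i}{1+w_i}\le1,\qquad \Theta=\prod_i\theta_i.$$

The argument of the logarithm in (2) is $\Phi=1+W+M$. By (8), we must prove that $N\le\Theta\Phi N'$.

*The numerator.* Lemma 2 gives $\|h_l\|_\infty\le w_l/\eta$. Choosing $i\in J$ with $\delta_i=\delta_J$, we get $T_J\le a_J\sqrt{1-\delta_J/2}\le a_J(1-\delta_J/4)$. Since $\sum_ip_i=W-\Delta$,

$$N+G\le\Phi-\Delta-L/4. \tag{A1}$$

*The denominator.* We have $1-\sum_j(1-\theta_j)\le\Theta\le\theta_i$ and $\theta_i(1-p_i')\ge(1+p_i)/(1+w_i)$. Hence

$$\Theta\Big(1-\sum_ip_i'\Big)\ge1-\sum_i\big(1-\theta_i(1-p_i')\big)\ge1-\sum_i\frac{w_i\delta_i}{1+w_i}.$$

Using $\Phi/(1+w_i)\le1+(W-w_i)+M$ and $\Theta\le1$, we obtain

$$\Theta\Phi N'+G\ge\Phi-\Delta-\big[\Delta'+\Delta M+GW+GM\big]. \tag{A2}$$

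By (A1) and (A2), it suffices to bound the bracket by $L/4$.

*The four error terms.* First, $\Delta'=\sum_{i<j}w_iw_j(\delta_i+\delta_j)\le2\eta L$.

Second, number the rows so that $\delta_1\ge\dots\ge\delta_k$, and write $\Delta M=\sum_{i,J}w_i\delta_ia_J$. The terms with $i\ge\min J$ have $\delta_i\le\delta_J$, so they sum to at most $WL$. A term with $i<\min J$ equals $\eta\,a_{J\cup\{i\}}\delta_{J\cup\{i\}}$, and the set $J\cup\{i\}$ determines $i$ and $J$. Hence $\Delta M\le(W+\eta)L$.

For the last two terms, $c_i=w_i-d_i\le w_i\delta_i$, so Lemma 2 gives $v_i\le\delta_iw_i^2/\eta$. Therefore

$$G\le\sum_{i<j}\sqrt{v_iv_j}\le\frac{\Delta'}{2\eta}\le\min\Big(L,\ \frac{W\Delta}{2\eta}\Big).$$

This gives $GW\le WL$ and $GM\le W(W+\eta)L/(2\eta)$. Altogether, the bracket in (A2) is at most

$$\Big(2\eta+(W+\eta)+W+\frac{W(W+\eta)}{2\eta}\Big)L=\frac{(W+2\eta)(W+3\eta)}{2\eta}\,L\le\frac L4,$$

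where the last step is (9). $\square$

### A.6. Proof of Theorem 2

Let $H_\epsilon(\rho)=q_+(\rho)-e^{2\epsilon}q_-(\rho)$. This function is continuous, with $H_\epsilon(0)=\eta$ and $H_\epsilon(1)=1-e^{2\epsilon-B_*}$. If $2\epsilon>B_*$, it is negative near $1$, so $z(\epsilon)>0$. For $0<\rho<1$, (4) gives $q_+(\rho)>\rho$ and $q_-(\rho)\le e^{-B_*}\rho$. Hence, if $2\epsilon\le B_*$, then $H_\epsilon>0$ on $[0,1)$ and $z(\epsilon)=0$.

*Suppose that $\sum_iz(\epsilon_i)\ge1$.* Cover a circle of length $1$ by consecutive half-open arcs $Z_i$ of lengths $z(\epsilon_i)$. Let $\mathcal U$ be the partition that they generate, and let $\hat P_{\mathcal U|s_*}$ assign to each cell its length. If $z(\epsilon_i)=0$, put $f_i=1$. Otherwise, put $f_i=1_{Z_i^c}/\sqrt{q_+q_-}$, with $q_\pm$ evaluated at $1-z(\epsilon_i)$. By (6) and (10), $[f_i]_{s_*}$ is an $\epsilon_i$-row. The product of these rows is $0$ at $s_*$ and $1$ at the other secrets. Appendix A.1 turns it into a non-adaptive release.

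*Suppose that $\sum_iz(\epsilon_i)<1$.* Choose $z_i>z(\epsilon_i)$ with $\rho_0:=1-\sum_iz_i>0$. Since $H_{\epsilon_i}$ is continuous and positive on $[0,1-z_i]$, there is a $\sigma\in(0,1)$ such that, for every $i$, we have $H_{\epsilon_i}>e^{2\epsilon_i}\sigma$ on this interval.

Take any nonzero $\epsilon_i$-rows and any admissible pair. Put $g_i=1+h_i'$, $A_i=\{g_i>\sigma\}$ and $\rho=\mu'(A_i)$. As $\mu'(g_i)=1$, we have $\rho>0$, and the conditional mean $m$ of $g_i$ on $A_i$ is at least $1$.

We claim that $\rho>1-z_i$. If not, consider

$$R_\pm=q_\pm(\rho)\,\mu'(\cdot\mid A_i)+(1-q_\pm(\rho))\,\mu'(\cdot\mid A_i^c).$$

Both pairs $(\mu,R_\pm)$ are admissible. Comparing each $R_\pm$ with $\mu$ gives

$$q_+(\rho)\,m\le R_+(g_i)\le e^{2\epsilon_i}R_-(g_i)\le e^{2\epsilon_i}\big(q_-(\rho)\,m+\sigma\big).$$

Hence $H_{\epsilon_i}(\rho)\le e^{2\epsilon_i}\sigma$, a contradiction.

It follows that $A=\bigcap_iA_i$ has $\mu'(A)\ge\rho_0$. Since $\alpha\ge1$, data processing gives

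$$B_{s'}\ge D_1(\mu'\|R')\ge\rho_0\log\frac1{R'(A)}-\log2.$$

Thus $N'\ge\sigma^kR'(A)\ge\sigma^k(2e^{B_{s'}})^{-1/\rho_0}$. Also, $N\le\prod_i(1+w_i/\eta)$ by the first part of Lemma 2. Neither bound depends on $\mathcal U$ or on the conditionals of $\hat P$. By (8), $\mathcal E(\vec\epsilon)<\infty$. $\square$

### A.7. Proof of Theorem 3

For small $B$, the numbers $\eta$ and $B_s$ are within constant factors of $B$. Let $\tau=\max(\eta,\hat P_{\min})\le1$. We show that $\epsilon_k^*$ has order $\sqrt\eta\,\tau^{1/2-1/k}$.

*Lower bound.* Choose $\epsilon$ so that $w=\kappa\sqrt\eta\,\tau^{1/2-1/k}$, with $0<\kappa<1/(2k)$. Then $w/4\le\epsilon\le w\le\kappa$ and $w^2/\eta\le\kappa^2$. Lemma 2 gives both $\|h_i\|_\infty\le w/\eta$ and $\hat P_{\min}\|h_i\|_\infty^2\le v_i\le w^2/\eta$. Hence $\|h_i\|_\infty\le w/\sqrt{\eta\tau}$, and in Lemma 4,

$$T_J\le\tau\big(w/\sqrt{\eta\tau}\big)^{|J|}=\kappa^{|J|}\tau^{1-|J|/k}\le\kappa^{|J|}.$$

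Furthermore, $p_i,p_i'\le d_i\le\kappa$ and $G\le k^2\kappa^2$. By (8),

$$\mathcal E_{\hat P}(\epsilon,\dots,\epsilon)\le k\kappa+\log\frac{(1+\kappa)^k}{1-k\kappa-k^2\kappa^2}.$$

This is at most $\bar\epsilon$ for a small enough $\kappa$ depending only on $k$ and $\bar\epsilon$.

*Upper bound.* Choose $s,u$ with $m:=\hat P_{u|s}=\hat P_{\min}\le\frac12$. If $D_\alpha(\mu\|R)\le B_s$, then (3) and monotonicity in the order give

$$(\sqrt{R_u}-\sqrt m)^2\le D_{1/2}(\mu\|R)\le\max\big(1,\tfrac{1-\alpha}\alpha\big)B_s.$$

Hence $|R_u-m|\le C_1\sqrt{\eta\tau}$ for a constant $C_1$. Put $\Lambda=2e^{\bar\epsilon}\tau^{-1/k}$ and $x=C_1\Lambda\sqrt{\eta\tau}$. As $k\ge2$, we have $x\le\frac12$ for small $B$. Let $f_\lambda=1+\lambda(1_u-m)$. If $|\lambda|\le\Lambda$ and $f_\lambda\ge0$, then $|R(f_\lambda)-1|\le x$, so $[f_\lambda]_s$ is a $2x$-row by (6). There are two cases.

- If $\Lambda m\le1$, use $f_\Lambda$ in all $k$ releases. The contamination at $u$ has $R_u\ge\tau$, so $R(f_\Lambda^k)\ge\tau(\Lambda/2)^k>e^{\bar\epsilon}$.
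- If $\Lambda m>1$, use $f_{1/m}$ and $f_{-1/(1-m)}$, and constant rows for the other releases. These two functions are nonnegative and have disjoint supports, so the composed parameter is infinite.

Since $\mathcal E_{\hat P}$ is nondecreasing in the budgets, $\epsilon_k^*\le2x$ in both cases.

*The sharp constant.* Let $k\ge3$ and $\epsilon=t\eta^{1-1/k}$ with $t>0$ fixed. Condition (9) holds for small $B$. If $\hat P_{s_*,u}=0$, Theorem 1 gives $\mathcal E_{\hat P}=E_\eta\to\log(1+(2t)^k)$. Comparing this limit with $\bar\epsilon$ proves the last claim. $\square$

## References

1. Lopuhaä-Zwakenberg, M.; Goseling, J. Mechanisms for robust local differential privacy. *Entropy* **2024**, *26*, 233.
2. Goseling, J.; Lopuhaä-Zwakenberg, M. Robust optimization for local differential privacy. In Proceedings of the IEEE International Symposium on Information Theory, 2022; arXiv:2205.05015.
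3. Sibson, R. Information radius. *Z. Wahrscheinlichkeitstheorie Verw. Geb.* **1969**, *14*, 149–160.
4. Kifer, D.; Machanavajjhala, A. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.* **2014**, *39*, 1–36.
5. Aliakbarpour, M.; Chaudhuri, S.; Courtade, T.A.; Fallah, A.; Jordan, M.I. Enhancing feature-specific data protection via Bayesian coordinate differential privacy. *arXiv* **2024**, arXiv:2410.18404.
6. Song, S.; Wang, Y.; Chaudhuri, K. Pufferfish privacy mechanisms for correlated data. In Proceedings of the ACM International Conference on Management of Data, 2017; pp. 1291–1306.
7. Nuradha, T.; Goldfeld, Z. Pufferfish privacy: An information-theoretic study. *IEEE Trans. Inf. Theory* **2023**, *69*, 7336–7356.
8. Pierquin, C.; Bellet, A.; Tommasi, M.; Boussard, M. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration. *arXiv* **2023**, arXiv:2312.13985.
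9. Bai, J.; He, G.; Gu, X.; Kifer, D.; Maeng, K. Composition for Pufferfish privacy. *arXiv* **2026**, arXiv:2602.02718.
10. Kairouz, P.; Oh, S.; Viswanath, P. The composition theorem for differential privacy. *IEEE Trans. Inf. Theory* **2017**, *63*, 4037–4049.
11. Balle, B.; Barthe, G.; Gaboardi, M. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In Advances in Neural Information Processing Systems 31, 2018.
12. van Erven, T.; Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* **2014**, *60*, 3797–3820.
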